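# The Minimax Regret of Reinforcement Learning with Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential decision problems score a policy by a weighted average of the quantiles of its return, known as a distortion risk measure. This paper determines the regret of learning such an objective over $K$ episodes of an unknown Markov decision process with $S$ states, $A$ actions and horizon $H$. For every distortion $g$, we give an algorithm with regret $\widetilde O\big(K\,\omega_g(\sqrt{SAH/K})\big)$, where $\omega_g$ is the modulus of continuity of $g$ in the arcsine metric. The bound has no lower-order terms and needs no regularity of $g$ or of the return distributions. A lower bound matches it, up to logarithms, for all monotone distortions that satisfy a mild growth condition at the origin. The examples include all spectral risk measures, best-of-$m$ objectives and prospect-theoretic probability weighting.

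## 1. Introduction

The mean return is often a poor summary of a policy. A safety-critical controller may be judged by its worst outcomes [1], a human user may overweight rare events [2], and a reasoning system may be scored by the best of several attempts [3]. Each of these criteria applies a function $g$ to the tail probabilities of the return and integrates the result [4]. The learner must then find one policy that balances all quantile levels, and it pays for every episode in which it fails to do so.

We characterize this cost. With returns in $[0,1]$ and dynamics that may vary with the step, the minimax regret is
$$K\,\omega_g\big(\sqrt{SAH/K}\big)$$
up to logarithmic factors, where $\omega_g$ measures how much $g(p)$ can change when $\arcsin\sqrt p$ moves by a given amount. The upper bound holds for every $g$, and the lower bound for every monotone $g$ that is not too flat near the origin. The hard instances have binary returns, so learning to control a whole distribution is essentially no harder than learning to control one probability.

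For the mean, the minimax regret was obtained for large $K$ in [5] and for all $K$ in [6], with the lower bound in [7]. For the conditional value at risk (CVaR) at level $\tau$ and stationary dynamics, [8] proves a lower bound of order $\sqrt{SAK/\tau}$ and matches it for large $K$ under a continuity assumption. Optimized certainty equivalents are treated in [9] and smoothed quantiles in [10]. For general Lipschitz distortions, [11] obtains regret of order $\mathrm{Lip}(g)\,S^{3/2}\sqrt{AK}$ times a polynomial in $H$, and [12] extends $\sqrt K$ regret to general function approximation. To our knowledge, the optimal dependence on $S$ and on $g$ was open even for spectral risk measures, and no characterization was known for non-Lipschitz $g$.

The analysis of CVaR rests on a reduction to expected utility with one scalar parameter, which a general distortion does not admit. Indeed, every optimal policy may have to randomize [13]. Suppose that one action pays $1/2$ surely and another pays $1$ with probability $0.3$. Under the best-of-two criterion they score $0.5$ and $0.51$, whereas a fair coin between them scores $0.5775$. Primal–dual methods [14] can steer the *average* of the return distributions over episodes, but this does not suffice: alternating between the two actions has a nearly optimal average and linear regret. The same difficulty is known for constrained problems [15]. Confidence sets for the whole transition law avoid it, at the price of an extra factor $\sqrt S$.

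Section 2 states the problem. Section 3 develops a dual formulation over nested tail events and shows that it controls averages at the optimal rate. Section 4 converts this into a guarantee for individual episodes, by running the learner on recorded transitions and deploying only its averages, and then gives the lower bound. Section 5 evaluates the rate for standard distortions. Proofs are in the appendices.

## 2. Problem Formulation

An episode starts from a fixed state $s_1$ and lasts $H$ steps. At step $h$, taking action $a$ in state $s$ produces a reward and a next state $(r,s')$ drawn from an unknown law $P_i$, where $i=(h,s,a)$ is called a *triple*. There are $D=SAH$ triples. Rewards are nonnegative, and the return $R=\sum_h r_h$ is at most $1$ almost surely under every policy. Policies may be randomized and may depend on the history of the episode.

For a bounded Borel function $g:[0,1]\to\mathbb R$, the value of a policy $\pi$ is
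$$\rho(\pi)=\int_0^1 g\big(\Pr\nolimits^\pi[R>x]\big)\,dx. \tag{1}$$
Before episode $k$, the learner selects a policy $\pi_k$ using its past observations. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\sup_\pi\rho(\pi)-\rho(\pi_k)\Big).$$

**Definition 1 (Arcsine modulus).** For $p,q\in[0,1]$, let $d(p,q)=|\arcsin\sqrt p-\arcsin\sqrt q|$. The modulus of $g$ is
$$\omega_g(\varepsilon)=\sup\{|g(p)-g(q)|:\ d(p,q)\le\varepsilon\}.$$

The Hellinger affinity of two Bernoulli laws is $\cos d(p,q)$, so $\omega_g$ is a Hellinger modulus in the sense of [16]. Cutting an interval of angles into equal pieces gives $\omega_g(c\varepsilon)\le\lceil c\rceil\,\omega_g(\varepsilon)$. Integrating this inequality yields the following basic result.

**Lemma 1.** *For any two survival functions $G,G'$ and any $\varepsilon>0$,*
$$\Big|\int_0^1 g(G)-\int_0^1 g(G')\Big|\le\omega_g(\varepsilon)\Big(1+\frac1\varepsilon\int_0^1 d(G,G')\Big).$$

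It is therefore enough to reproduce a good return distribution in the metric $d$. Below, $C$ denotes a universal constant that may change between occurrences, and $\mu f$ denotes the expectation of $f$ under $\mu$.

## 3. Dual Formulation

Fix $\delta\in(0,1)$ and set $\iota=\lceil\log_2(8DK/\delta)\rceil\ge4$. In this section we assume $\iota^2\sqrt{D/K}<1$. Let $\varepsilon=2^{-L}$ be the largest power of two not exceeding $\iota^2\sqrt{D/K}$, and let $M=H/\varepsilon$. Then
$$K\varepsilon^2\ge D\iota^4/4\ge1,\qquad 2L+1\le\iota,\qquad 2M\le2^\iota. \tag{2}$$

As in [17], we append the accumulated reward to the state. We round it by setting $b_1=0$ and $b_{h+1}=\min\{M,b_h+\lfloor Mr_h\rfloor\}$. The final value $B=b_{H+1}$ satisfies $R-\varepsilon\le B/M\le R$, and its law under $\pi$ is denoted $\nu^\pi$. For a law $\mu$ on $\{0,\dots,M\}$, let $\rho(\mu)$ be the value (1) of $B/M$ when $B\sim\mu$. For a function $f(s,b)$, we write $P_if$ and $\mathrm{Var}_if$ for the mean and variance of $f$ at the next augmented state. Both depend on the current $b$.

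Given a target law $\mu$ and $y\in\{0,\dots,M-1\}$, let $E_y=\{b>y\}$ if this event has $\mu$-probability at most $1/2$, and let $E_y=\{b\le y\}$ otherwise. These events form two nested chains. Let $\lambda_y$ be the largest number in $\{1,1/2,\dots,\varepsilon\}$ with $\lambda_y^2\mu(E_y)\le\varepsilon^2$. Define the tests, utilities and discrepancy
$$\Phi(\mu)=\{\pm\lambda_y\mathbf 1_{E_y}\}_y,\qquad U(\mu)=\mathrm{conv}\,\Phi(\mu),\qquad \Delta(\mu,\nu)=\max_{\phi\in\Phi(\mu)}(\mu\phi-\nu\phi).$$
Every $u\in U(\mu)$ satisfies $|u|\le w\le1$, where $w(b)=\max(\{\varepsilon\}\cup\{\lambda_y:b\in E_y\})$.

**Lemma 2.** *For all laws $\mu,\nu$, with $\Delta=\Delta(\mu,\nu)$, the following hold.*

*(a) $|\rho(\mu)-\rho(\nu)|\le(4+6\Delta/\varepsilon^2)\,\omega_g(\varepsilon)$.*

*(b) $\nu w^2\le\iota(\varepsilon^2+\Delta)$, and $|\mu\phi-\phi|\le w$ for all $\phi\in\Phi(\mu)$.*

*(c) For $0\le j\le\iota$, there is a set $\mathcal N_j$ of $[-1,1]$-valued functions, independent of $\mu$, with $\log|\mathcal N_j|\le C\iota(2^j+\iota)$, such that every $u\in U(\mu)$ has some $v\in\mathcal N_j$ with $0\le u-v\le2^{1-j}w$.*

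Part (c) relies on nestedness. The entropy at scale $2^{-j}$ grows only like $2^j$, which will let us plan for all utilities at once at a logarithmic cost.

Each utility defines a dynamic program. Suppose that $\widehat P_i$ is the empirical law of a batch of $n(i)$ outcomes of triple $i$. For $u$ with values in $[-1,1]$, set $V^u_{H+1}(s,b)=u(b)$ and
$$Q^u_h(s,b,a)=\min\Big\{1,\ \widehat P_iV^u_{h+1}+\frac{3\iota}{n(i)}\Big\},\qquad V^u_h(s,b)=\max_aQ^u_h(s,b,a), \tag{3}$$
with $Q^u_h=1$ when $n(i)=0$. Bonuses of order $1/n$ were used for the mean in [18]. Let $\pi^u$ be a greedy policy for (3), and abbreviate $V^u_1(s_1,0)$ to $V_1^u$. The *plausible* targets are
$$\mathcal C=\{\mu:\ \mu u\le V^u_1+\varepsilon^2\ \text{ for all }u\in U(\mu)\}. \tag{4}$$

We now define a *virtual learner*. It never touches the environment, and instead reads outcomes, in order, from one list per triple. It starts with counters $c(i)=0$ and batch sizes $n(i)=0$, and performs $K$ rollouts, grouped into periods. Put $n_0=2\iota$ and $\eta=1/(40\iota)$. A period has three steps.

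1. Choose $\mu\in\mathcal C$ with $\rho(\mu)\ge\sup_{\mathcal C}\rho-\omega_g(\varepsilon)$, or any $\mu$ if $\mathcal C$ is empty. Let $\alpha$ be uniform on $\Phi(\mu)$.
2. Set $u=\sum_\phi\alpha(\phi)\phi$ and roll out $\pi^u$. On reaching a triple $i$, increment $c(i)$, then abort the rollout if $n(i)=0$ and read the next outcome from list $i$ otherwise. If the rollout completes with value $B$, multiply each $\alpha(\phi)$ by $1+\eta(\mu\phi-\phi(B))$ and renormalize. Repeat this step until a rollout has brought some counter to a value in $\{n_0,2n_0,4n_0,\dots\}$, or until $K$ rollouts have been made in total.
3. For each counter that has just reached such a value, set $n(i)=c(i)$ and read $n(i)$ new outcomes to form $\widehat P_i$.

Step 2 is the approachability scheme of [14] with the weight update of [19]. For a period, let $T$ be its number of rollouts and $\bar\pi$ the uniform mixture of its $T$ policies.

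**Proposition 1.** *Suppose that the lists are independent infinite i.i.d. sequences with laws $P_i$, and fix a policy $\pi^*$. With probability at least $1-\delta/2$, we have $\nu^{\pi^*}\in\mathcal C$ in every period, and*
$$\sum_{\text{periods}}T\,\Delta(\mu,\nu^{\bar\pi})\le CK\varepsilon^2.$$

The proposition makes no claim about the individual policies $\pi^u$, which can all be poor. It controls only their mixtures.

## 4. Replay and Regret Bounds

The real learner deploys only these mixtures, and uses the resulting transitions to fill the lists. It runs the virtual learner on initially empty lists, with one instruction inserted between Steps 2 and 3:

> Play $\bar\pi$ for $36T$ real episodes, and append each observed outcome to the list of its triple.

Playing $\bar\pi$ means drawing one of its $T$ components afresh at the start of each episode. If a list ever runs out, the learner plays arbitrarily from then on. It stops after $K$ real episodes.

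Feeding a base algorithm from stored samples is a known device for delayed feedback [20] and offline evaluation [21]. Here it works because real play visits each triple at least $36$ times as often, in expectation, as the rollouts did. This covers the virtual learner's demand until that triple's counter next doubles.

**Theorem 1.** *For every bounded Borel $g$ and all $S,A,H,K,\delta$, there is an algorithm that, on every Markov decision process as in Section 2, satisfies*
$$\mathrm{Reg}(K)\le CK\,\omega_g\big(\iota^2\sqrt{SAH/K}\big)\le C\iota^2K\,\omega_g\big(\sqrt{SAH/K}\big)$$
*with probability at least $1-\delta$.*

The next result shows that only the logarithms can be improved.

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $H\ge2\log_2S$ and $K\ge SAH$, and put $\varepsilon_0=\sqrt{SAH/K}$. Let $g$ be nondecreasing with $g(0)=0$, and suppose that*
$$g(\varepsilon_0^2/2)\le(1-\gamma)\,g(\varepsilon_0^2) \tag{5}$$
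*for some $\gamma\in(0,1]$. Then, for every algorithm, there is a Markov decision process on which*
$$\mathrm{Reg}(K)\ge\frac{\gamma}{2000}\,K\,\omega_g(\varepsilon_0)$$
*with probability at least $1/4$.*

Condition (5) holds with $\gamma=1/2$ for every convex $g$. Hence, for all risk-averse spectral measures, the two theorems match up to a factor $C\iota^2$ that does not depend on $g$. Some condition at the origin is necessary: for $g(p)=\mathbf 1\{p>0\}$, uniformly random actions have zero regret although $\omega_g\equiv1$.

## 5. Examples

If $g$ is absolutely continuous, then
$$\omega_g(\varepsilon)\le2\kappa_g\varepsilon,\qquad \kappa_g=\operatorname*{ess\,sup}_p|g'(p)|\sqrt{p(1-p)},$$
and $\omega_g(\varepsilon)/\varepsilon\to2\kappa_g$ as $\varepsilon\to0$. Thus $\kappa_g$ takes over the role that $\mathrm{Lip}(g)$ plays in [11, 12]. The table gives the minimax regret, up to logarithms, under the size conditions of Theorem 2. Constants may depend on the exponent $a$.

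| Objective | $g(p)$ | Minimax regret |
|---|---|---|
| Mean | $p$ | $\sqrt{DK}$ |
| CVaR at level $\tau$ | $(p-1+\tau)_+/\tau$ | $\min\{K,\sqrt{DK/\tau}\}$ |
| Worst of $m$ returns | $p^m$ | $\min\{K,\sqrt{mDK}\}$ |
| Best of $m$ returns, $K\ge mD$ | $1-(1-p)^m$ | $\sqrt{mDK}$ |
| Power, $1/2\le a\le1$ | $p^a$ | $\sqrt{DK}$ |
| Power, $0<a<1/2$ | $p^a$ | $D^aK^{1-a}$ |
| Tversky–Kahneman, $a=0.61$ | $p^a/(p^a+(1-p)^a)^{1/a}$ | $\sqrt{DK}$ |
| Value at risk, $\tau\le1/2$, $K>2D$ | $\mathbf 1\{p\ge1-\tau\}$ | $K$ |

The first row recovers the rate of [6]. The second gives the dependence on $\tau$ found in [8], without a continuity assumption or a lower-order term. Best-of-$m$ learning costs a factor $\sqrt m$, although its Lipschitz constant is $m$. The Tversky–Kahneman weighting has unbounded slope, yet it is learned at the same rate as the mean. For power distortions, the exponent of $K$ changes exactly at $a=1/2$.

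## 6. Conclusion

A one-dimensional modulus of the distortion determines the regret of tabular risk-sensitive reinforcement learning. The upper bound combines a dual formulation over nested tail events with a replay scheme that makes an average guarantee valid episode by episode.

The result is statistical. Step 1 optimizes a generally nonconcave objective, and we do not claim that it can be done efficiently. Theorem 1 also applies to stationary dynamics, but there its dependence on $H$ need not be optimal. Both issues, as well as distortions that violate (5), are left open.

## Appendix A. Proof of Lemma 2

(a) Let $p=\mu(E_y)\le1/2$ and $q=\nu(E_y)$, so that $|p-q|\le\Delta/\lambda_y$.

- If $\lambda_y=1$, then $|\sqrt p-\sqrt q|\le\sqrt\Delta\le\varepsilon+\Delta/\varepsilon$.
- If $\lambda_y<1$, then $\lambda_y\sqrt p>\varepsilon/2$, and $|\sqrt p-\sqrt q|\le|p-q|/\sqrt p\le2\Delta/\varepsilon$.

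The angles $\arcsin\sqrt p$ and $\arcsin\sqrt q$ have average at most $3\pi/8$. Therefore
$$|\sqrt p-\sqrt q|\ge2\cos(3\pi/8)\sin\big(d(p,q)/2\big)\ge d(p,q)/3,$$
and $d(p,q)\le3\varepsilon+6\Delta/\varepsilon$. Since $d(1-p,1-q)=d(p,q)$, Lemma 1 gives the claim.

(b) For each chain and each of the $L$ possible weights $\lambda>\varepsilon$, take the largest event $E$ with that weight, if there is one. Then $w^2\le\varepsilon^2+\sum\lambda^2\mathbf 1_E$, where the sum has at most $2L$ terms. Each term satisfies $\lambda^2\nu(E)\le\lambda^2\mu(E)+\lambda\Delta\le\varepsilon^2+\Delta$, so (2) gives the first claim. For the second, $\lambda_y\mu(E_y)\le\varepsilon$, so both $\lambda_y\mu(E_y)$ and $\lambda_y\mathbf 1_{E_y}(b)$ lie in $[0,w(b)]$.

(c) Let $\mathcal N_j$ consist of the functions on $\{0,\dots,M\}$ with at most $2^j+2L$ jumps and values in $[-1,1]\cap2^{-j}\varepsilon\mathbb Z$. Counting jump positions and values, and using (2), gives the size bound.

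Write $u=\sum_y\alpha_y\lambda_y\mathbf 1_{E_y}$ with $\sum_y|\alpha_y|\le1$. Then
$$|u(y+1)-u(y)|=|\alpha_y|\lambda_y\le|\alpha_y|\max\{w(y),w(y+1)\}.$$
The function $w$ is first nonincreasing and then nondecreasing, and it takes at most $L+1$ values. It thus has at most $2L$ jumps.

Cut between $y$ and $y+1$ whenever $w$ jumps there, or whenever including $\alpha_y$ increases $\lfloor2^j\sum_{y'\le y}|\alpha_{y'}|\rfloor$. This makes at most $2^j+2L$ cuts. On each resulting interval, $w$ is constant and $u$ varies by at most $2^{-j}w$. On that interval, let $v$ be the minimum of $u$, rounded down to the grid. Then $0\le u-v\le2^{-j}(w+\varepsilon)\le2^{1-j}w$. ∎

## Appendix B. Proof of Proposition 1

We use two standard inequalities for an adapted sequence $X_t$, writing $\mathbb E_t$ for expectation given the past. Each inequality below holds for all partial sums simultaneously with probability at least $1-e^{-x}$. If $X_t\in\{0,1\}$, then
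$$\sum X_t\le2\sum\mathbb E_tX_t+x,\qquad \sum\mathbb E_tX_t\le2\sum X_t+2x. \tag{6}$$
If $\theta>0$ and $|\theta X_t|\le1$, then
$$\sum(\mathbb E_tX_t-X_t)\le\theta\sum\mathbb E_tX_t^2+x/\theta. \tag{7}$$
They follow from Ville's inequality for the corresponding exponential supermartingales, using $e^z\le1+z+z^2$ for $z\le1$ in the case of (7).

Unread list entries are independent of those already read. Given the past, rollout $t$ is therefore a true trajectory of its policy $\pi^{u_t}$, stopped at the first triple with $n(i)=0$. Let $\chi_t$ be the conditional probability that it aborts, and let $\nu_t=\nu^{\pi^{u_t}}$.

A rollout reaches each triple at most once. Consequently, the batch of size $n$ occupies the fixed positions $2(n-n_0)+1,\dots,2(n-n_0)+n$ of its list. We regard the batches of all $\iota$ sizes $n_0,\dots,2^{\iota-1}n_0$ as defined in advance. No larger size can occur, and there are at most $\min\{K,D\iota+1\}$ periods.

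**Step 1: the comparator is plausible.** Replace $\pi^*$ by the policy that draws $a_h$ from its conditional law given $(s_h,b_h)$ under $\pi^*$. By induction on $h$, this preserves the law of $(s_h,b_h,a_h)$, and hence preserves $\mu^*=\nu^{\pi^*}$ [22].

For $\phi\in\Phi(\mu^*)$, set $Z^\phi_{H+1}=\phi$ and define
$$Z^\phi_h(s,b,a)=-\log P_i\,e^{-Z^\phi_{h+1}},\qquad Z_h^\phi(s,b)=-\log\sum_a\pi^*_h(a\mid s,b)\,e^{-Z^\phi_h(s,b,a)}.$$
These functions are deterministic and take values in $[-1,1]$. By Chernoff's bound, a batch of size $n$ satisfies
$$\widehat P_iZ^\phi_{h+1}+3\iota/n\ge Z^\phi_h(s,b,a)$$
except with probability $e^{-3\iota}$. There are at most $D\iota(M+1)2M$ choices of batch, $b$ and $\phi$. By (2), all these inequalities hold with probability at least $1-\delta/8$.

On this event, let $u=\sum_\phi\alpha(\phi)\phi\in U(\mu^*)$, and suppose that $V^u_{h+1}\ge\sum_\phi\alpha(\phi)Z^\phi_{h+1}$. Then (3) gives $Q^u_h(s,b,a)\ge\sum_\phi\alpha(\phi)Z^\phi_h(s,b,a)$. Averaging over $a\sim\pi_h^*$ and applying Jensen's inequality yields $V^u_h\ge\sum_\phi\alpha(\phi)Z^\phi_h$. By induction, this holds at $h=1$. Finally,
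$$Z^\phi_1(s_1,0)\ge-\log(1-\mu^*\phi+\mu^*\phi^2)\ge\mu^*\phi-\varepsilon^2.$$
Thus $\mu^*\in\mathcal C$ in every period. In particular, every chosen target belongs to $\mathcal C$.

**Step 2: deviations of the batches.** We adapt the union bound over profiles from [6]. A *profile* is a vector $(n(i))_i$ of batch sizes. A *route* is a sequence of $D\iota+1$ profiles that starts at zero and raises one coordinate by one level at a time. There are at most $D^{D\iota}$ routes, and all profiles used in a run lie on a common route.

Put $\theta=1/(432\iota)$. Fix a route and a batch of size $n$ for a triple $i$ at step $h$. Let $\mathcal F_0$ contain the functions $V^v_{h+1}$ with $v\in\mathcal N_0$. For $1\le j\le\iota$, let $\mathcal F_j$ contain those differences $V^v_{h+1}-V^{v'}_{h+1}$, with $v\in\mathcal N_j$ and $v'\in\mathcal N_{j-1}$, whose supremum norm is at most $2^{2-j}$. In both cases the profile ranges over the route. These classes depend only on batches at steps after $h$.

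Let $z\ge0$ be the smallest number such that, for all $j$, $f\in\mathcal F_j$ and $b$,
$$|(\widehat P_i-P_i)f|\le\theta2^j\,\mathrm{Var}_if+\frac{x_j+z}{\theta2^jn}. \tag{8}$$
Here, with the convention $|\mathcal N_{-1}|=1$,
$$x_j=\log\big(2(\iota+1)(M+1)(D\iota+1)|\mathcal N_j||\mathcal N_{j-1}|\big)\le C\iota(2^j+\iota).$$

By (7) and a union bound, $\Pr[z>x]\le e^{-x}$ conditionally on all other batches. The conditional mean of $e^{z/2}$ is therefore at most $2$. Exposing the $D\iota$ batches one at a time, in decreasing order of $h$, gives $\mathbb E\exp(\frac12\sum z)\le2^{D\iota}$. A union bound over routes shows that, with probability at least $1-\delta/8$, every route satisfies
$$\sum_{\text{batches}}z\le2D\iota\log(2D)+2\log(8/\delta)\le4D\iota^2. \tag{9}$$
From now on, $z$ refers to a route containing the profiles of the run.

**Step 3: greedy policies nearly attain their values.** Fix a rollout and omit its index. In this step, the batches and the numbers $z$ are held fixed, and expectations are over a fresh stopped trajectory of $\pi^u$. Write $\langle X\rangle$ for the expected sum of $X_h$ over the steps executed before stopping. Let $\sigma$ be the step of the abort, or $H+1$ if there is none.

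For any bounded functions $F_h(s,b)$, telescoping $F$ and $F^2$ gives
$$\langle F_h-PF_{h+1}\rangle=F_1-\mathbb EF_\sigma,\qquad \langle\mathrm{Var}\,F_{h+1}\rangle\le\mathbb EF_\sigma^2+\langle F_h^2-(PF_{h+1})^2\rangle. \tag{10}$$

Take $v_j\in\mathcal N_j$ from Lemma 2(c), and set
$$Y^{-1}=V^u,\qquad Y^j=V^u-V^{v_j},\qquad f^j=Y^{j-1}-Y^j\qquad(0\le j\le\iota).$$
The recursion (3) is monotone and nonexpansive in the terminal utility. Hence $0\le Y^j\le2^{1-j}$ for $j\ge0$, and $f^j_{h+1}\in\mathcal F_j$. Define
$$\xi_h=2^{1-\iota}+\sum_{j=0}^\iota|(\widehat P-P)f^j_{h+1}|,\qquad \Xi=\langle\xi\rangle,\qquad W=\langle3\iota/n\rangle.$$
Since $Y^j=Y^\iota+\sum_{j'>j}f^{j'}$, we have $|(\widehat P-P)Y^j_{h+1}|\le\xi_h$ for every $j\ge-1$.

At an executed step, (3) and $PV^u_{h+1}\le1$ give $|V_h^u-PV^u_{h+1}|\le\xi_h+3\iota/n$. At an abort, $V^u_\sigma=1$. Thus (10) yields
$$V_1^u-\nu u\le2\chi+\Xi+W,\qquad \langle\mathrm{Var}\,Y^{-1}\rangle\le\nu w^2+\chi+2(\Xi+W). \tag{11}$$

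Now let $j\ge0$. At an executed step the action is greedy for $u$, so
$$Y^j_h\le Q^u_h-Q^{v_j}_h\le\widehat PY^j_{h+1}\le PY^j_{h+1}+\xi_h.$$
It follows that $(Y^j_h)^2-(PY^j_{h+1})^2\le2^{2-j}\xi_h$. At an abort $Y^j_\sigma=0$, and at completion $Y^j_\sigma\le2^{1-j}w(B)$. By (10),
$$\langle\mathrm{Var}\,Y^j\rangle\le4^{1-j}\nu w^2+2^{2-j}\Xi. \tag{12}$$
The variance at each scale is thus paid once per episode rather than once per step.

Using $\mathrm{Var}f^j\le2\mathrm{Var}\,Y^{j-1}+2\mathrm{Var}\,Y^j$ with (11) and (12), we obtain
$$\sum_{j=0}^\iota2^j\langle\mathrm{Var}f^j\rangle\le6\sum_{j=-1}^\iota2^j\langle\mathrm{Var}\,Y^j\rangle\le54\,\nu w^2+6(\chi+W)+36\iota\,\Xi.$$
Set $\Gamma=\chi+\iota\langle(\iota^2+z)/n\rangle$, so that $\chi+W\le\Gamma$. Sum (8) over $j$ and over the trajectory. Since $\sum_j2^{-j}x_j\le C\iota^2$ and $H2^{1-\iota}\le\varepsilon^2$, this gives
$$\Xi\le\varepsilon^2+54\theta\,\nu w^2+36\theta\iota\,\Xi+C\Gamma.$$
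We have $36\theta\iota\le1/2$ and $108\theta=1/(4\iota)$. Solving for $\Xi$, and then using (11) and $\mu\in\mathcal C$, we conclude that every rollout satisfies
$$\mu u_t-\nu_tu_t\le3\varepsilon^2+\frac{\nu_tw^2}{4\iota}+C\Gamma_t. \tag{13}$$

**Step 4: summing the errors.** Let $q_t(i)$ be the conditional probability that rollout $t$ reaches $i$. By (6), with probability at least $1-\delta/8$, every partial sum of $q_t(i)$ is at most $2c(i)+2\iota$, for all $i$.

While a batch of size $n$ is in use, $c(i)\le2n$, so these rollouts contribute at most $5n$ to the sum. The rollouts with $n(i)=0$ contribute at most $3n_0$. With (9),
$$\sum_{t=1}^K\Gamma_t\le3n_0D+5\iota\sum_{\text{batches}}(\iota^2+z)\le CD\iota^4. \tag{14}$$

**Step 5: the weights.** Fix a period. Let $X_t(\phi)=\mu\phi-\phi(B_t)$ if rollout $t$ completes, and $X_t(\phi)=0$ otherwise. Let $\bar X_t=\sum_\phi\alpha_t(\phi)X_t(\phi)$. Comparing one unnormalized weight with the total gives
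$$\prod_t(1+\eta X_t(\phi))\le2M\prod_t(1+\eta\bar X_t).$$
Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, the variables $\zeta_t=X_t(\phi)-\eta X_t(\phi)^2-\bar X_t$ satisfy $\sum_t\zeta_t\le\iota/\eta$.

By Lemma 2(b), $|\zeta_t|\le3$, $\mathbb E_t\zeta_t^2\le9\nu_tw^2$ and $\mathbb E_tX_t(\phi)^2\le\nu_tw^2$. Apply (7) with parameters $\eta$ and $x=2\iota$, conditionally on the start of the period. Take a union bound over at most $K$ periods and $2M$ tests. With probability at least $1-\delta/8$, all periods and tests satisfy
$$\sum_t\mathbb E_t\big[X_t(\phi)-\bar X_t\big]\le\frac{3\iota}\eta+10\eta\sum_t\nu_tw^2=120\iota^2+\sum_t\frac{\nu_tw^2}{4\iota}.$$

The quantities $\mathbb E_tX_t(\phi)$ and $\mathbb E_t\bar X_t$ are within $\chi_t$ of $\mu\phi-\nu_t\phi$ and $\mu u_t-\nu_tu_t$, respectively. Write $\bar\nu=\nu^{\bar\pi}=T^{-1}\sum_t\nu_t$. Using (13) and maximizing over $\phi$,
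$$T\Delta(\mu,\bar\nu)\le3T\varepsilon^2+120\iota^2+\frac{T\,\bar\nu w^2}{2\iota}+C\sum_t\Gamma_t.$$
By Lemma 2(b), the third term is at most $T(\varepsilon^2+\Delta(\mu,\bar\nu))/2$. Hence
$$T\Delta(\mu,\bar\nu)\le7T\varepsilon^2+240\iota^2+C\sum_t\Gamma_t.$$
Summing over at most $D\iota+1$ periods and using (14) and (2) proves the bound. The four exceptional events have total probability at most $\delta/2$. ∎

## Appendix C. Proof of Theorem 1

If $\iota^2\sqrt{D/K}\ge1$, any algorithm works, because each episode has regret at most $\omega_g(\pi/2)\le2\omega_g(1)$. Assume the contrary. Regret terms are nonnegative, so we may let the algorithm continue for all $36K$ real episodes.

Draw an infinite i.i.d. list for each triple, and let the $m$-th real visit to $i$ reveal the $m$-th entry of list $i$. The algorithm uses only revealed entries, so this generates the correct law of the real interaction. Run an *ideal* virtual learner on the same infinite lists. It is a function of the lists alone, so Proposition 1 applies to it. It coincides with the actual virtual learner until the latter first runs out of data.

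We show that this is unlikely to happen. Apply the first inequality of (6) to the ideal rollouts and the second to the real episodes, each in its own filtration, with $x=\iota$. Both hold for all triples with probability at least $1-2De^{-\iota}\ge1-\delta/4$.

On this event, suppose that no shortage has occurred so far and that Step 3 of the virtual learner is about to set $n(i)=c(i)=n\ge2\iota$. Let $\Lambda$ be the sum, over all rollouts so far, of the probability that the rollout's policy visits $i$ in a full episode. Aborts can only lower visit probabilities, so $n\le2\Lambda+\iota$, and thus $\Lambda\ge n/4$. The visit probabilities of the real episodes so far sum to $36\Lambda$. The number of revealed entries is therefore at least
$$18\Lambda-\iota\ge4n.$$
Before $n(i)$ is next updated, the virtual learner reads in total at most $2n-n_0$ batch entries and $2n-n_0$ rollout entries from list $i$. It reads none while $n(i)=0$. By induction, no list runs out.

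It remains to account for rounding. Let $G$ and $G'$ be the survival functions of $R$ and $B/M$ under a policy $\pi$. Then $G'(x)\le G(x)\le G'(x-\varepsilon)$. The function $\arcsin\sqrt{G'}$ is monotone with values in $[0,\pi/2]$, so $\int_0^1d(G,G')\le2\varepsilon$. Lemma 1 gives
$$|\rho(\pi)-\rho(\nu^\pi)|\le3\omega_g(\varepsilon). \tag{15}$$

Fix $\pi^*$ with $\rho(\pi^*)\ge\sup_\pi\rho(\pi)-\omega_g(\varepsilon)$. Such a choice, like that of the target, is possible even when $\omega_g(\varepsilon)=0$, since $g$ is then constant. On the event of Proposition 1, every target satisfies $\rho(\mu)\ge\rho(\nu^{\pi^*})-\omega_g(\varepsilon)$. Combining this with (15) and Lemma 2(a),
$$\sup_\pi\rho(\pi)-\rho(\bar\pi)\le\Big(12+\frac{6\Delta(\mu,\nu^{\bar\pi})}{\varepsilon^2}\Big)\omega_g(\varepsilon).$$
Multiplying by $36T$ and summing over periods gives $\mathrm{Reg}(K)\le CK\omega_g(\varepsilon)$, with probability at least $1-3\delta/4$. The theorem follows because $\varepsilon\le\iota^2\sqrt{D/K}$. ∎

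## Appendix D. Proof of Theorem 2

**Choice of probabilities.** Let $\omega'$ be the supremum of $g(q)-g(p)$ over pairs with $q/2\le p\le q$ and $d(p,q)\le\varepsilon_0$. We first show that
$$\omega_g(\varepsilon_0)\le5\omega'/\gamma. \tag{16}$$
Since $d(\varepsilon_0^2/2,\varepsilon_0^2)\le(\pi/2-2^{-1/2})\varepsilon_0\le\varepsilon_0$, condition (5) gives $g(\varepsilon_0^2)\le\omega'/\gamma$.

Now take $p<q/2$ with $d(p,q)\le\varepsilon_0$. Then $\sqrt q-\sqrt p\le\varepsilon_0$, so $q\le16\varepsilon_0^2$. The map $x\mapsto d(x/2,x)$ is increasing, so each of the four halvings from $q$ to $q/16$ lowers $g$ by at most $\omega'$. Hence $g(q)-g(p)\le g(\varepsilon_0^2)+4\omega'$, which proves (16).

We may assume $\omega'>0$. Take a pair attaining at least $\omega'/2$ and cut its interval into $100$ pieces of equal angle. One piece $[p,q]$ satisfies
$$q/2\le p<q,\qquad d(p,q)\le\varepsilon_0/100,\qquad g(q)-g(p)\ge\omega'/200.$$
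Set $p_0=2p-q\ge0$. The distance $d$ is the integral of $1/(2\sqrt{x(1-x)})$, so
$$d(p_0,p)\le\frac{\sqrt p-\sqrt{p_0}}{\sqrt{1-p}}\le(1+\sqrt2)\frac{\sqrt q-\sqrt p}{\sqrt{1-p}}\le3\,d(p,q).$$
Thus $d(p_0,q)\le\varepsilon_0/25$.

**The instances.** We use the waiting-state construction of [7]. At $s_1$, one action stays put and the others move to the root of a complete binary tree of depth $m=\lfloor\log_2(S-1)\rfloor-1$. Actions navigate the tree deterministically. At a leaf, every action gives a Bernoulli reward and leads to an absorbing state. All other rewards are zero. This uses $2^{m+1}+1\le S$ states.

Call a reachable triple at a leaf an *arm*. The number of arms is
$$N=2^mA(H-m-1)\ge\max\{4,D/8\}.$$
Each episode pulls at most one arm, and $\rho(\pi)=g(\Pr^\pi[R=1])$. In instance $0$, all arms have mean $p_0$. Instance $j$ differs only in that arm $j$ has mean $q$.

**Indistinguishability.** Say that episode $k$ *favors* $j$ if $\pi_k$ pulls $j$ with probability greater than $1/2$. Let $n=\lfloor4K/N\rfloor\le32/\varepsilon_0^2$. Let $\mathcal E_j$ be the event that $j$ is pulled at most $n$ times and favored in at most $K/2$ episodes.

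In any run, at most $N/4$ arms violate the first requirement and at most one violates the second. Hence some $j$ has $\Pr_0[\mathcal E_j]\ge1/2$. This event depends on the rewards of arm $j$ only through the first $n$ of them. The total variation distance between their laws in instances $0$ and $j$ is at most
$$\sqrt{1-\cos^{2n}d(p_0,q)}\le\sqrt n\,d(p_0,q)\le\sqrt{32}/25<1/4.$$
Therefore $\Pr_j[\mathcal E_j]\ge1/4$.

In instance $j$ the optimal value is $g(q)$. An episode that does not favor $j$ has success probability at most $(p_0+q)/2=p$. On $\mathcal E_j$, the regret is thus at least $K(g(q)-g(p))/2\ge K\omega'/400$, and (16) completes the proof. ∎
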